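\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\bullet$\par\medskip}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}\newcommand{\K}{\mathbb K}\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}\newcommand{\A}{\mathcal A}\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}\newcommand{\e}{\mathrm e}\newcommand{\ii}{\mathrm i}
\newcommand{\Op}{\mathrm{Op}_n}\newcommand{\be}{\mathbf e}\newcommand{\bt}{\mathbf t}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Eigenvectors and averaged spectral gaps of large Toeplitz grid graphs in smooth curved domains}
\author{Claude}
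\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study a $d$-level Toeplitz graph, $d\ge2$, with constant weights and with directions spanning $\R^d$, restricted to the grid of step $1/n$ in a bounded connected domain. The boundary is assumed to have finite area and, outside a closed set of zero area, to be $C^\infty$ with nonzero Gaussian curvature. We prove that all but a vanishing fraction of the eigenvectors are equidistributed, in space and in frequency, on the level sets of the symbol. No analyticity, convexity, genericity or dynamical hypothesis is needed. We also prove that the derivative of the rearranged symbol gives the mean of $\delta n^{d-1}$ consecutive spectral gaps, for every $\delta>0$ and at most positions in the spectrum. Both results rest on an analogue of Ivrii's conjecture for the branching billiard created by the grid. We prove it for almost every energy, by extending the method of Ax in functional transcendence to arbitrary smooth curved mirrors.

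\section{Introduction}
Adriani, Bianchi and Serra-Capizzano \cite{ABS} showed that the adjacency matrices of grid graphs with a uniform local structure in a domain $\Omega$ have a symbol, which gives their eigenvalue distribution. Two finer questions arise:
\begin{description}
\item[a)] does the symbol also describe the eigenvectors?
\item[b)] down to which scale does its monotone rearrangement describe the gaps between eigenvalues?
\end{description}
The second belongs to the open problems of \cite{ABS}. For the first, the explicit models are discouraging. On a square, the five-point eigenvectors are products of sines, each carrying at most four frequencies. For the continuous Laplacian on a disk, a positive proportion of the eigenfunctions avoid the center.

Our main spectral result, Theorem \ref{main}, is that the answer to a) is positive \emph{in every smooth curved domain and in every dimension $d\ge2$}, for graphs with constant weights, one node per cell, and directions spanning $\R^d$. Let $f$ be the symbol of the graph and let $\{A_n\}$ be a locally Toeplitz sequence with smooth symbol $a$. Then, for most eigenpairs $(\lambda,u)$, the number $\langle u,A_nu\rangle$ is close to the mean of $a$ over $\Omega\times\{f=\lambda\}$. This property is called quantum ergodicity. Under the same assumptions, Corollary \ref{gaps} gives an answer to b) for arbitrarily small multiples of $n^{d-1}$ gaps.

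The mechanism is diffraction. The grid turns a curved boundary into a staircase, which splits each ray into infinitely many Bragg reflections. The resulting random billiard is ergodic, but it describes the waves only if different branches do not meet again and interfere. The heart of the paper, Theorem \ref{chains}, shows that they almost never do, whatever the shape of the curved boundary. It also shows that periodic rays have measure zero.

For continuous billiards, quantum ergodicity is known when the classical flow is assumed ergodic \cite{Sh,ZZ}. Jakobson, Safarov and Strohmaier \cite{JSS} proved a conditional theorem for finitely branching billiards, where the role of recombining rays already appears. On lattices, McKenzie and Sabri \cite{MS} and Cao and Xiang \cite{CX} proved spatial equidistribution on boxes, with periodic and Dirichlet conditions respectively. As noted in \cite{MS}, equidistribution in frequency fails there. Ul\v cakar and Vidmar \cite{UV} observed chaotic eigenvectors numerically in lattice billiards with curved sides. That periodic rays of a smooth specular billiard have measure zero is Ivrii's conjecture \cite{Iv}, and a proof in the plane has recently been announced \cite{Iv2}. That problem has no branching, and we do not use it.

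The main tool is the calculus of differential forms used by Ax \cite{Ax}. His theorem compares the exponential function with algebraic relations, so it does not apply to a boundary given by arbitrary smooth functions. We attach to each reflection the field of \emph{all} formal functions on the mirror, and prove that the transcendence of the level sets of $f$ forces these fields to be independent.

Section \ref{s:back} fixes the notation. Section \ref{s:chains} proves the theorem on rays. Sections \ref{s:main} and \ref{s:gaps} treat eigenvectors and gaps. Section \ref{s:appl} discusses Finite Differences, and Section \ref{s:end} lists open problems. The Appendix solves the reflection problem at a flat boundary.

\section{Background and definitions}\label{s:back}

\subsection{Grid graphs in curved domains}
Throughout, $d\ge2$, the torus $\T^d=\R^d/2\pi\Z^d$ carries its probability measure $d\theta$, and $dS$ denotes surface measure. We fix a real trigonometric polynomial
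\[
f(\theta)=\sum_m w_m\e^{\ii m\cdot\theta},\qquad \spn\{m: w_m\ne0\}=\R^d,
\]
and write $v=\nabla f$ and $\Sigma_E=\{f=E\}$. We also fix a domain of the following kind.

\begin{defn}[Curved domain]\label{curved}
A bounded connected open set $\Omega\subset\R^d$ is \textnormal{curved} if $\partial\Omega$ is the disjoint union of a closed set of zero $(d-1)$-dimensional measure and a $C^\infty$ hypersurface $\Gamma$ of finite area and nowhere zero Gaussian curvature, with $\Omega$ locally on one side of $\Gamma$. The inward unit normal is denoted by $\nu$.
\end{defn}
Every bounded connected $C^\infty$ domain whose Gaussian curvature is nonzero almost everywhere is curved. This includes all those with real analytic boundary. Since the Gauss map of $\Gamma$ is a local diffeomorphism, the components of $\nu(x)$ are rationally independent for a.e.\ $x$.

Let $V_n=\{y\in\Z^d:y/n\in\Omega\}$ and $d_n=|V_n|\sim|\Omega|n^d$, and let $\chi$ be the projection of $\ell^2(\Z^d)$ onto $\ell^2(V_n)$. For a smooth symbol $a(x,\theta)=\sum_m a_m(x)\e^{\ii m\cdot\theta}$ with bounded derivatives, put
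\[
(\Op(a)u)(y)=\sum_m a_m(y/n)u(y+m),\qquad A_n(a)=\chi\Op(a)\chi .
\]
Set $H=\Op(f)$ and $W_n=A_n(f)$. For real weights with $w_0=0$, $W_n$ is the adjacency matrix of the Toeplitz grid graph in $\Omega$ of \cite{ABS}, with $p\equiv1$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_{d_n}$, and $u_1,\dots,u_{d_n}$ is any orthonormal eigenbasis.

A regular value $E$ of $f$ is \emph{good} if the Hessian $f''$ is nondegenerate on $v^\perp$ at a.e.\ point of $\Sigma_E$.

\begin{lem}\label{good}
Almost every value of $f$ is good.
\end{lem}
\begin{pf}
By analyticity and the coarea formula it suffices to find one point of nondegeneracy. If there is none, then on some open set the Gauss maps of the level sets have constant rank less than $d-1$. The fibers of such a map are open pieces of affine subspaces \cite[Lemma 2]{CL}. So each point $\theta$ of this set lies on a line on which $f$ is constant. The closure of the line is a coset of a subtorus, hence $m\cdot v(\theta)=0$ for some $m\in\Z^d\setminus0$. One $m$ serves on a set of positive measure, and then everywhere. This contradicts the spanning assumption.
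\end{pf}

\subsection{The algebra of matrix sequences}
Let $X=\Omega\times\T^d$ and $\Phi_t(x,\theta)=(x+tv(\theta),\theta)$. We use the elementary symbol calculus in operator norm: products and adjoints correspond to those of the symbols up to $O(1/n)$, $\limsup\|\Op(a)\|\le\|a\|_\infty$, and
\begin{equation}\label{egorov}
\begin{aligned}
\ii n[H,\Op(a)]&=\Op(v\cdot\nabla_xa)+O(1/n),\\
\e^{\ii ntH}\Op(a)\e^{-\ii ntH}&=\Op(a\circ\Phi_t)+O(1/n).
\end{aligned}
\end{equation}

Fix a nonprincipal ultrafilter on the indices $n$; to prove that a bounded sequence tends to zero, it is enough to do so along each such ultrafilter. For a norm-bounded sequence $Y=\{Y_n\}$ acting on $\ell^2(V_n)$, let $\tau(Y)$ be the limit of $n^{-d}\tr Y_n$ along it, and let $\|Y\|_p=\tau(|Y|^p)^{1/p}$. Modulo $\|Y\|_2=0$, these sequences form a von Neumann algebra $\M$ with finite trace $\tau$ \cite[Appendix A]{BO}.

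As in the theory of reduced generalized locally Toeplitz (GLT) sequences \cite{Ba}, $a\mapsto\{A_n(a)\}$ is a $*$-homomorphism with $\tau(a)=\int_Xa$. It therefore embeds $\A=L^\infty(X)$ in $\M$. Let $\A'$ be the commutant of $\A$ in $\M$, and let $\E,\E'$ be the trace-preserving conditional expectations onto $\A,\A'$. Put
\[
U_t=\{\e^{-\ii ntW_n}\},\qquad \alpha_t(Y)=U_t^*YU_t,\qquad Q_t=\E'\alpha_t .
\]
By \eqref{egorov}, $t\mapsto\alpha_t(a)$ is Lipschitz for $a\in C_c^\infty(X)$, hence $L^2$-continuous for all $a\in\A$. Moreover
\begin{equation}\label{free}
U_ta=(a\circ\Phi_{-t})U_t\quad\text{if }\Phi_s(\operatorname{supp}a)\subset X\text{ for }0\le s\le t.
\end{equation}

Right and left multiplication by $\A$ have a joint spectral measure $\Pi$ on $X\times X$, acting in $L^2(\M)$, with $\Pi(A\times B)Y=1_BY1_A$. We say that $Y$ is \emph{supported in} $R$ if $\Pi(R)Y=Y$. The projection associated with the diagonal is $\E'$.

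If $R$ is the graph of a Borel injection $\gamma$, then $\Pi(R)Y$ is the limit of $\sum_A1_{\gamma A}Y1_A$ along refining partitions of the domain of $\gamma$. Hence $\Pi(R)$ is a contraction of $\M$. Its range consists of the $Y$ with $Y=Y1_{\operatorname{dom}\gamma}$ and $Y1_A=1_{\gamma A}Y$ for all Borel $A\subset\operatorname{dom}\gamma$. By the Lusin--Novikov theorem \cite[18.10]{Ke}, a Borel relation with countable sections in both directions is a countable disjoint union of such graphs. For such relations, it follows that a product in $\M$ is supported in the composition of the supports, and an adjoint in the inverse relation.

\section{Bragg chains in a curved domain}\label{s:chains}

\begin{defn}[Chain]
A \textnormal{chain} of energy $E$ is a sequence $k_1,x_1,k_2,\dots,x_{r-1},k_r$, with $r\ge2$, $x_j\in\Gamma$, $k_j\in\R^d$ and $f(k_j)=E$, such that
\[
k_{j+1}-k_j=\xi_j\nu(x_j),\qquad x_j-x_{j-1}=t_jv(k_j)
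\]
for nonzero real numbers $\xi_j,t_j$, and $v(k_j),v(k_{j+1})$ are transversal to $\Gamma$ at $x_j$. It is \textnormal{closed} if $k_r-k_1\in2\pi\Z^d$.
\end{defn}
The $t_j$ may have either sign, so a chain can follow one ray backward and another forward.

\begin{thm}\label{chains}
For every good energy $E$, the pairs $(x_1,k_1)\in\Gamma\times\Sigma_E$ at which a closed chain starts form a set of measure zero.
\end{thm}

\subsection{Reduction to formal series}
By transversality, each chain lies in a smooth family of dimension $2d-2$. On it, every adjacent pair $(x_j,k_j)$ or $(x_j,k_{j+1})$ is a local diffeomorphism onto $\Gamma\times\Sigma_E$. Countably many families contain all chains.

If the theorem fails, then in one family $k_r-k_1$ equals a fixed vector of $2\pi\Z^d$ on a set of positive measure. Take a density point of this set. Add a vertex $x_0$ by cutting the line $x_1+\R v(k_1)$ transversally with an auxiliary sphere. Now replace all functions by their Taylor series at the density point. They become elements of the fraction field $\K$ of $\C[[s_1,\dots,s_{2d-2}]]$. With $z_j=\e^{\ii k_j}$, taken componentwise, we have
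\begin{equation}\label{closing}
z_r=z_1 .
\end{equation}

Let $\Delta$ be the $\K$-span of the derivations $\partial/\partial s_i$. Let $K_j\subset\K$ be the fraction field of all formal series in local coordinates $y^\alpha$ of the point $x_j$ on its mirror. It is the common kernel of the $D\in\Delta$ with $Dx_j=0$.

Dot products are bilinear. For an adjacent pair $(x,k)$, the map $D\mapsto(Dx,Dk)$ is an isomorphism of $\Delta$ onto $\nu^\perp\times v^\perp$. We have $D\nu=J\,Dx$, with $J$ symmetric and invertible on $\nu^\perp$. Also $Dv=f''Dk$, with $f''$ nondegenerate on $v^\perp$. Differentiation therefore gives
\begin{equation}\label{nonflat}
m\cdot\nu\ne0,\qquad m\cdot v\neq0\qquad\text{for all }m\in\C^d\setminus0 .
\end{equation}
The entries of $v$ and $f''$ are Laurent polynomials in $z=\e^{\ii k}$. The Zariski closure $\Sigma$ of $z$ over $\C$ is an irreducible hypersurface of $(\C^*)^d$, which contains a connected component of $\Sigma_E$.

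\subsection{Algebraic tools}
Fix an algebraically closed field $\U\supset\K$ of larger cardinality. All fields and automorphisms are over $\C$, and $F^a$ denotes algebraic closure in $\U$. A subfield $F\subset\K$ is \emph{closed} if $F^a\cap\K=F$. Each $K_j$ is closed.

Let $\Lambda_F$ be the $F$-span of $dF$ in the module of K\"ahler differentials of $\U$ over $\C$. Elements are algebraically independent over $F$ exactly when their differentials are linearly independent modulo $\U\Lambda_F$. A derivation $D$ acts on forms by $L_D(a\,db)=Da\,db+a\,d(Db)$. We use two standard facts.

\begin{description}
\item[(R)] Let $c_i\in F$ and suppose that $dg+\sum c_i\,dw_i/w_i\in\U\Lambda_F$. Then $g\in F^a$. If the $c_i$ are linearly independent over $\mathbb Q$, then also each $w_i\in F^a$. See \cite[Proposition 4]{Ro} and \cite{Ax}.
\item[(D)] Let $F$ be the common kernel of a family of derivations of $\K$, acting on $\K\otimes_FV$ through the first factor. An invariant $\K$-subspace is spanned by elements of $V$, and an element killed by the family lies in $V$. (Consider vectors with minimal support in a basis of $V$.)
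\end{description}
The next lemma is a familiar argument from stability theory; compare \cite{Pi}.

\begin{lem}\label{zigzag}
Let $A,B\subset\K$ be closed, with $A\cap B=\C$. Let $G$ be the group generated by the automorphisms of $\U$ fixing $A$ pointwise and those fixing $B$ pointwise. For every finite tuple $a$ there is $\sigma\in G$ such that $\C(\sigma a)$ is algebraically independent from $\K$ over $\C$.
\end{lem}
\begin{pf}
Choose $a$ in its orbit with maximal transcendence degree over $\K$. Some conjugate of $a$ over $A$ is independent from $\K$ over $A$. So $a$ has the same transcendence degree over $A$ as over $\K$, and likewise for $B$. The Zariski closure of $a$ over $\K^a$ is then defined over both $A^a$ and $B^a$, hence over their intersection. This intersection is $\C$, since the minimal polynomial over $\K$ of any of its elements has coefficients in $A\cap B$.
\end{pf}

Let $N_F$ be the space of forms in $\K\Lambda_F$ that vanish on $\Delta$. On such forms $L_{aD}=aL_D$ for $D\in\Delta$. Hence $N_F$ is $\Delta$-invariant whenever some basis of $\Delta$ preserves $F$, as it does for $K_j$. A form in $N_\K$ is \emph{flat} if it is killed by $L_D$ for all $D\in\Delta$. The $d$ components of
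\[
\omega_j=dk_j-\frac{dz_j}{\ii z_j}
\]
are flat.

At the vertex $x_j$, put $p_\alpha=k_{j+1}\cdot\partial_\alpha x_j$; for $j\ge1$ this equals $k_j\cdot\partial_\alpha x_j$. Then $(y,p)$ are formal coordinates. Let $O_0$ be the closed field generated by $K_0$ and the $p_\alpha$ at $x_0$. Let $O_j$ be the closed field generated by $O_{j-1},k_j,z_j,K_j$.

The field $O_j$ is preserved by the derivations $\partial_y,\partial_p$ at $x_j$. This is clear for $j=0$. Assume it for $j-1$, and take $D$ with $Dx_{j-1},Dk_j\in O_j^d$. Then
\[
Dx_j=Dx_{j-1}+t_jf''Dk_j+(Dt_j)v ,
\]
where $Dt_j$ is fixed by $\nu(x_j)\cdot Dx_j=0$. So $Dx_j\in O_j^d$, and $D$ preserves $O_j$ by the chain rule. The new coordinates $(y,p)$ lie in $O_j$, so $\partial_y,\partial_p$ are $O_j$-linear combinations of such $D$. It follows that $N_{O_j}$ is $\Delta$-invariant and is spanned by elements of $\Lambda_{O_j}$.

\subsection{Independence of the mirrors}
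\begin{prop}\label{indep}
The following hold for $1\le j\le r$ and for $1\le j\le r-1$, respectively.
\begin{description}
\item[(E$_j$)] The components of $\omega_j$ are linearly independent modulo $\K\Lambda_{O_{j-1}}$.
\item[(V$_j$)] $N_{K_j}\cap\K\Lambda_{O_{j-1}(k_j,z_j)}=0$.
\end{description}
\end{prop}

We first record what these statements imply. Write
\[
O=O_{j-1},\quad K=K_j,\quad x=x_{j-1},\quad \nu=\nu(x),\quad k=k_j,\quad z=z_j,\quad t=t_j,
\]
and $\omega=\omega_j$, $\mu=k\cdot\nu$. Then $O(k)=O(\mu)$, so $O(k,z)$ has transcendence degree at most $d$ over $O$. Thus (E$_j$) says that
\begin{equation}\label{generic}
\K\Lambda_{O(k,z)}=\K\Lambda_O\oplus\spn\omega ,
\end{equation}
and it implies that $z$ is a generic point of $\Sigma$ over $O(\mu)$.

By transversality, $\K\Lambda_K=N_K\oplus\{w\cdot dx_j:w\perp v\}$. For $w\perp v$ we have $w\cdot dx_j=w\cdot dx+t\,w\cdot dv\in\K\Lambda_{O(z)}$. Since $z$ is generic, this form lies in $\K\Lambda_{O(k)}$ only if $w=0$. So (E$_j$) and (V$_j$) give
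\begin{equation}\label{direct}
N_{O_j}=N_O\oplus\spn\omega_j\oplus N_{K_j},\qquad K_j\text{ is independent from }O(k_j)\text{ over }\C .
\end{equation}
Also $N_{O_0}=N_{K_0}$. By induction and (D), a flat element of $N_{O_j}$ has flat components: they lie in the spaces $\Lambda_{K_i}$ and in the $\C$-spans of the $\omega_i$. In particular it lies in $\Lambda_{O_j}$.

The geometry enters through the following lemma.

\begin{lem}[No focusing]\label{focus}
Assume \textnormal{(E$_j$)}. If $\phi\in K$, $m\in\C^d$ and $\phi-m\cdot k\in O$, then $m=0$ and $\phi\in\C$.
\end{lem}
\begin{pf}
Put $o=\phi-m\cdot k$. Its derivatives in $(y,p)$ lie in $O$. Differentiating $p_\alpha=k\cdot\partial_\alpha x$ gives $Do=b\cdot Dk+(a-\mu Jb)\cdot Dx$, with $a,b\in O^d$ orthogonal to $\nu$. Hence
\[
D\phi=c\cdot Dk+q\cdot Dx,\qquad c=b+m,\quad q=a-\mu Jb\perp\nu .
\]
Let $u=\nu\cdot v$, $s=tu$ and $R=q\cdot v/u$. For every $w\perp v$ there is $D\in\Delta$ killing $K$ with $Dk=w$. It satisfies $Dx=-t(f''w-(\nu\cdot f''w)v/u)$. Since $D\phi=0$,
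\begin{equation}\label{first}
c\cdot w=t\,(q-R\nu)\cdot f''w\qquad\text{for all }w\perp v .
\end{equation}
If $c=0$, then $m\cdot\nu=0$, so $m=0$. Since $q-R\nu\perp v$, \eqref{first} gives $q=0$, and $\phi$ is constant.

Suppose that $c\ne0$, and let $F=O(\mu)^a$. As $z$ is generic over $F$, we have $c\not\parallel v$, and so $q\ne0$ and $s\in F(z)$. Then \eqref{first} is an identity of nonzero rational forms on $\Sigma$ over $F$:
\begin{equation}\label{forms}
c\cdot\frac{dz}{\ii z}=s\,dR .
\end{equation}

\emph{The case $d\ge3$.} Expand the entries of $c$ in a $\mathbb Q$-basis of their span, and apply (R) over $F(R)$. We obtain $l\in\Z^d\setminus0$ such that $z^l$ is algebraic over $F(R)$. So $l\cdot dz/z$ is a multiple of $dR$. Let $\zeta\perp v$ be the vector with $\zeta\cdot f''w=l\cdot w$ for all $w\perp v$. It is nonzero, defined over $\C(z)$, and parallel to $q-R\nu$. Since $R\notin F$, the values of $\zeta$ on $\Sigma$ span the plane generated by $q$ and $\nu$. This plane is therefore defined over $\C$. It contains $\nu$, which contradicts \eqref{nonflat}.

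\emph{The case $d=2$.} Let $\bt$ be a unit tangent at $x$. Write $J\bt=\kappa\bt$, $q=q_0\bt$ and $Y=\bt\cdot v/u$. Let $z_*\in\Sigma(F)$ be any zero of $u$. The direction of $\nu$ is transcendental over $\C$, so such zeros exist and are generic over $\C$. In particular
\[
G_*=\frac{\nu\cdot f''\nu}{\bt\cdot v}(z_*)
\]
is finite and nonzero, and $u$ is a local parameter at $z_*$. Orders below refer to this point. The left side of \eqref{forms} is regular and $dR$ has a double pole, so $s$ has a zero of order $h\ge2$. If $m\neq0$, then $c\cdot\nu\ne0$ and $h=2$.

Take the derivation $D$ killing $K$ with $Dk=\bt-Y\nu$. From $D\phi=0$ we get $\bt\cdot Dx=(m\cdot\nu)Y/q_0+O(1)$. Thus $Dy,Dp,D\mu$ and $Dz$ have at most simple poles. So $D$ maps the local ring at $z_*$ to functions with at most simple poles, and
\[
Ds/s=h\,Du/u+O(Y).
\]
On the other hand, differentiating $s=(x_j-x)\cdot\nu$ and $u=\nu\cdot v$ gives
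\[
\frac{Ds}{s}=\frac{\kappa\,m\cdot\nu}{q_0}Y^2+O(Y),\qquad
\frac{Du}{u}=\Big(\frac{\kappa\,m\cdot\nu}{q_0}-G_*\Big)Y^2+O(Y).
\]
Hence $h\,q_0G_*=(h-1)\kappa\,m\cdot\nu$. This is impossible if $m=0$. If $m\ne0$, it says that $G_*$ does not depend on the choice of $z_*$.

Up to the factor $-\bt_1^3$, the number $G_*$ is the value at $z_*$ of the rational function $d^2\theta_1/d\theta_2^2$ on $\Sigma$. This function is thus constant on the generic fiber of the slope $v_2/v_1$, so it is a function of the slope. But $\Sigma$ contains a closed curve of $\T^2$ that is not straight. Take a generic real direction $\bt$ attained by $v$ on this curve. The form $\bt\cdot d\theta$ has simple zeros along it, and they alternate between local maxima and local minima of $\bt\cdot\theta$. At these points the slope is the same, while $d^2\theta_1/d\theta_2^2$ has opposite signs. This is a contradiction.
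\end{pf}

\noindent{\bf Proof of Proposition \ref{indep}}\ We prove the statements in the order (E$_1$), (V$_1$), (E$_2$), and so on.

\emph{Proof of \textnormal{(E$_j$)}.} The space $\mathcal L=\{m\in\K^d:m\cdot\omega\in N_O\}$ is $\Delta$-invariant, so by (D) it is spanned by constant vectors. Suppose that it contains a constant $m\ne0$. By (R), $m\cdot k\in O$. Since $m\cdot\nu\neq0$, this gives $\mu\in O$ and $k\in O^d$. As $v\cdot dz/z=0$, we get $v\in\mathcal L$. By \eqref{nonflat}, $\mathcal L=\K^d$, that is, $\omega\in N_O^d$.

For $j=1$ this means $\omega\in N_{K_0}^d$. Then (R) gives $k\in K_0^d$, which is false.

For $j\ge2$, \eqref{direct} and flatness give
\[
\omega_j=\zeta+B\omega_{j-1}+\eta,\qquad \zeta\in\Lambda_{O_{j-2}}^d,\quad B\in\C^{d\times d},\quad\eta\in\Lambda_{K_{j-1}}^d .
\]
By \eqref{direct} there is an automorphism $\sigma$ of $\U$ that fixes $O_{j-2}(k_{j-1})$ and moves $K_{j-1}$ to a copy $K'$ independent from $\K$. Apply $1-\sigma$ to the last identity, and recall that $k_j-k_{j-1}=\xi\nu$ with $\xi=\xi_{j-1}$. Then $d(\xi\nu-\sigma(\xi\nu))$ equals $\eta-\sigma\eta$ plus logarithmic forms with constant coefficients. By (R), $\xi\nu-\sigma(\xi\nu)$ is algebraic over $K_{j-1}K'$. The vectors $\nu$ and $\sigma\nu$ are linearly independent, so $\xi\in(K_{j-1}K')^a\cap\K=K_{j-1}$.

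Consequently $Dk_j=Dk_{j-1}$ whenever $Dx=0$, which means that $v(k_j)\parallel v(k_{j-1})$. Now take $D$ with $Dk_{j-1}=0$ and $Dx\ne0$. Then $Dk_j=\xi J\,Dx+(D\xi)\nu\ne0$, while $f''Dk_j\parallel v(k_j)$. This contradicts the nondegeneracy of $f''$.

\emph{Proof of \textnormal{(V$_j$)}.} Lemma \ref{focus} gives $K\cap O=\C$. Let $G$ be the group of Lemma \ref{zigzag} for $K$ and $O$.

We first show that $\mathcal I=N_K\cap N_O$ is zero. It is $\Delta$-invariant, so by (D) it is spanned by elements $\eta\in\Lambda_K$. Let $\delta$ be any derivation of $\K$ that kills $O$. Since $\eta(\delta)=0$, Cartan's formula gives $L_\delta\eta=\iota_\delta d\eta\in\K\Lambda_K$. Also $L_\delta\eta\in N_O$, because $N_O$ is spanned by elements of $\Lambda_O$. So $\mathcal I$ is invariant under all such $\delta$, and by (D) it is spanned by elements of $\Lambda_O$ as well. Therefore $\U\mathcal I$ is $G$-invariant. By Lemma \ref{zigzag}, a nonzero element of $\mathcal I$ would have a $G$-conjugate outside $\U\Lambda_\K$. Hence $\mathcal I=0$.

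Suppose that (V$_j$) fails. By \eqref{generic}, $N_K$ meets $N_O\oplus\spn\omega$. As $\mathcal I=0$, the intersection embeds in $\spn\omega$, with $\Delta$-invariant image. So there is $m\in\C^d\setminus0$ with
\[
\eta=\zeta+m\cdot\omega,\qquad\eta\in N_K,\quad\zeta\in N_O .
\]
For $D\in\Delta$ we have $L_D\eta=L_D\zeta\in\mathcal I$. Both forms are thus flat, so $\eta\in\Lambda_K$ and $\zeta\in\Lambda_O$.

Let $\mathcal E$ be the $\C$-span of all exact forms and all forms $dw/w$. The class of $\eta$ modulo $\mathcal E$ equals that of $\zeta$, so it is fixed by $G$. By Lemma \ref{zigzag}, choose $\sigma\in G$ with $\sigma\eta\in\Lambda_{\C(T)^a}$, where $T$ is a finite tuple algebraically independent over $\K$. For some $g\in\U$,
\[
\eta-\sigma\eta=dg+\text{logarithmic forms},\qquad
\zeta-\sigma\eta=d(g-m\cdot k)+\text{logarithmic forms}.
\]
By (R), $g\in K(T)^a$ and $g-m\cdot k\in O(T)^a$. The fields $K(T)$ and $O(T)$ are algebraically closed in $\K(T)$. Averaging $g$ over its conjugates over $\K(T)$, we may thus assume that $g\in K(T)$ and $g-m\cdot k\in O(T)$. Specialize $T$ to a complex point where the denominators do not vanish. We obtain $\phi\in K$ with $\phi-m\cdot k\in O$, contrary to Lemma \ref{focus}.\hfill$\bullet$

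\medskip
\noindent{\bf Proof of Theorem \ref{chains}}\ By (E$_r$), the point $z_r$ is generic over $O_{r-1}$. This field contains the components of $z_1$, so \eqref{closing} is impossible.\hfill$\bullet$

\medskip
A \emph{ray} is a path in $X$ that follows $\Phi_t$, except for finitely many reflections. At a reflection point $x\in\Gamma$ the frequency jumps from an \emph{incoming} $\theta$, with $v\cdot\nu<0$, to an \emph{outgoing} $\theta'\in\theta+\R\nu$, with $v\cdot\nu>0$ and $f(\theta')=f(\theta)$. There are countably many choices for $\theta'$.

\begin{cor}\label{rays}
For a.e.\ $z\in X$ the following hold.
\begin{enumerate}
\item[(i)] No ray with at least one reflection ends at $z$ with the frequency it had at the start.
\item[(ii)] No two distinct rays with the same starting point and duration end at $z$.
\end{enumerate}
\end{cor}
\begin{pf}
In (i), the reversed ray is a closed chain. In (ii), follow the first ray backward from $z$ to the reflection where the two rays separate, and then follow the second forward. This is again a closed chain. In both cases its first segment contains $z$. Apply Theorem \ref{chains}, Lemma \ref{good} and Fubini's theorem.
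\end{pf}

\section{Reflection of waves and main spectral result}\label{s:main}
For a regular value $E$ in the range of $f$, put
\[
\langle a\rangle(E)=\Big(|\Omega|\int_{\Sigma_E}\frac{dS}{|v|}\Big)^{-1}\int_\Omega\int_{\Sigma_E}a(x,\theta)\frac{dS}{|v|}\,dx ,
\]
and set $\langle a\rangle(E)=0$ for other $E$.

\begin{thm}\label{main}
Let $d\ge2$, let $f$ be a real trigonometric polynomial whose frequencies span $\R^d$, and let $\Omega$ be a curved domain. For every smooth symbol $a$ and every choice of orthonormal eigenbases of the matrices $W_n$,
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{k=1}^{d_n}\big|\langle u_k,A_n(a)u_k\rangle-\langle a\rangle(\lambda_k)\big|^2=0 .
\]
\end{thm}
The statement is unchanged if $A_n(a)$ is modified by $o(n^{d/2})$ in Frobenius norm. The proof occupies the rest of the section.

\subsection{Waves near the boundary}
For a unit vector $\nu$ and $\theta\in\T^d$, let $F(\xi)=f(\theta+\xi\nu)$. On $L^2(\R)$, with variable $h$, put $D_h=-\ii\,d/dh$ and $P=1_{\{h>0\}}$. On $L^2(0,\infty)$ put $T=PF(D_h)P$. A function is \emph{outgoing} or \emph{incoming} if its Fourier transform is carried by $\{F'>0\}$ or $\{F'<0\}$, respectively.

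The operator $F(D_h)$ is a finite combination of translations. By Cook's method and nonstationary phase, the strong limits
\[
\W_\pm=\lim_{s\to\pm\infty}\e^{\ii sT}P\e^{-\ii sF(D_h)}
\]
exist. They are partial isometries, whose initial spaces are the outgoing and the incoming functions respectively. The operator $S=\W_+^*\W_-$ commutes with $F(D_h)$. In the spectral representation $\varphi\mapsto(\hat\varphi(\xi)|F'(\xi)|^{-1/2})_{F(\xi)=E}$ it is given by matrices $S(E)$, from the incoming to the outgoing roots of $F=E$.

Let $S(\nu,\theta)$ be this matrix at $E=f(\theta)$, with each entry defined as the limit of its averages over shrinking energy intervals. It is Borel in $(\nu,\theta)$, and $S(\nu,\theta+\xi\nu)=S(F(\xi))$ for a.e.\ $\xi$. The Appendix proves the following.

\begin{prop}\label{scatter}
For every $\nu$ and a.e.\ $\theta$, the matrix $S(\nu,\theta)$ is unitary and has no zero entry.
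\end{prop}
Thus $\W_-=\W_+S$ for a.e.\ $\theta$.

Fix $\theta$ and a small ball $B$ centered on $\Gamma$. Let $\rho$ be the signed distance to $\Gamma$ in $B$, positive in $\Omega$, and let $h(y)=n\rho(y/n)$. For $r\in C_c(B\times\R)$ put
\[
\varphi_n[r](y)=n^{(1-d)/2}\e^{\ii\theta\cdot y}\,r(y/n,h(y)).
\]
Then $\|\varphi_n[r]\|\to\|r\|_{L^2(\Gamma\times\R)}$. Indeed, consider any vague limit of the measures $n^{1-d}\sum_y\delta_{(y/n,h(y))}$. It is carried by $\Gamma\times\R$, and on bounded intervals of $h$ its marginal is at most a multiple of $dS$. It is invariant under $h\mapsto h+m\cdot\nu(x)$ for $m\in\Z^d$, and these translations are dense for a.e.\ $x$. So it has the form $c(x)\,dS\,dh$. Counting lattice points in thick slabs gives $c=1$.

We write $\varphi_n\sim r$, for $r\in L^2((\Gamma\cap B)\times\R)$, if $\limsup\|\varphi_n-\varphi_n[r']\|\le\|r-r'\|$ for all $r'\in C_c(B\times\R)$. Every $r$ arises in this way, from a sequence that is unique up to $o(1)$. The operators $T,\W_\pm,S$ act on $r$ at each $x$, with $\nu=\nu(x)$. If $\varphi_n\sim r$, then
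\begin{equation}\label{rules}
\Op(b)\varphi_n\sim b(x,\theta+\nu D_h)r,\quad \chi\varphi_n\sim Pr,\quad \e^{-\ii uW_n}\chi\varphi_n\sim\e^{-\ii uT}Pr
\end{equation}
for fixed $u$. The first rule follows from $h(y+m)=h(y)+m\cdot\nu+O(1/n)$. The second follows by approximating $r$ with functions that vanish near $h=0$. The third follows by power series.

For $x\in\Gamma$ and $v(\theta')\cdot\nu\ne0$, let $\ell(x,\theta')>0$ be the time needed to cross the chord of $\Omega$ issuing from $x$ with velocity $\pm v(\theta')$. The sets $\{\ell>s\}$ are open. Let $\mathcal N_s$ be the Fourier multiplier given by the indicator of $\ell(x,\theta+\xi\nu)\le s$.

\begin{lem}\label{escape}
Let $r$ be outgoing, $\varphi_n\sim r$ and $\psi_n=\chi\psi_n\sim\W_+r$. For $s>0$,
\[
\limsup_n\|\e^{-\ii nsW_n}\psi_n-\e^{-\ii nsH}\varphi_n\|\le2\|\mathcal N_sr\| .
\]
The same holds for incoming $r$, with $\W_-$ and the opposite sign of time.
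\end{lem}
\begin{pf}
It suffices to prove that the limit is zero when $\mathcal N_sr=0$. By linearity and density we may take $r=\beta(\theta+\nu D_h)r_0$ and $\varphi_n=\Op(\beta)\varphi_n[r_0]$. Here $r_0\in C_c$, $\beta\in C^\infty(\T^d)$, and $v\cdot\nu>0$, $\ell>s$ near the product of their supports in $x$ and $\theta'$. By compactness, $\operatorname{dist}(x+uv(\theta'),\Omega^c)\ge cu$ there, for $0\le u\le s$ and some $c>0$.

By nonstationary phase, the convolution kernel of $\e^{-\ii uH}\Op(\beta)$ has $\ell^1$ mass $O(u^{-2})$ outside the $cu/2$-neighborhood of $u\,v(\operatorname{supp}\beta)$. So for $1\le u\le ns$, the part of $\e^{-\ii uH}\varphi_n$ within a fixed distance of $\Z^d\setminus V_n$ has norm $O(u^{-2})$. Duhamel's formula gives
\[
\|\e^{-\ii nsW_n}\,\e^{\ii uW_n}\chi\e^{-\ii uH}\varphi_n-\e^{-\ii nsH}\varphi_n\|=O(1/u).
\]
Use \eqref{rules} at fixed $u$, and then let $u\to\infty$.
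\end{pf}

\subsection{One reflection}
Let $X_t$ be the set of points $z=(x-\sigma v(\theta),\theta)$ with $x\in\Gamma$, $\theta$ incoming and $0<\sigma<\min(t,\ell(x,\theta))$. On it $dz=|v\cdot\nu|\,d\sigma\,dS\,d\theta$, so $|X_t|\le Ct$. In each direction, the lines that meet $\partial\Omega\setminus\Gamma$ or are tangent to $\Gamma$ form a null set. Hence a.e.\ point outside $X_t$ moves freely up to time $t$.

For $z\in X_t$, write $S=S(\nu(x),\theta)$ and let $\be$ be the basis vector of the root $\xi=0$. Functions of $\theta'=\theta+\xi\nu$ act as diagonal matrices on the roots. This applies to $\mathcal N_t$ and to $b_t=b(x+(t-\sigma)v(\theta'),\theta')$.

\begin{prop}\label{one}
Let $b(x,\theta)$ and $\beta(\theta)$ be smooth and let $c\in\C$, all bounded by $1$. There is an absolute constant $C$ such that, for a.e.\ $z\in X_t$,
\begin{align}
\E|bU_t|^2&\le C\big(\|b_tS\be\|^2+\|\mathcal N_tS\be\|^2\big),\label{oneA}\\
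\E|\beta(\alpha_t(b)-c)|^2&\le C\big(\|\beta(S^*b_tS-c)\be\|^2+\|\mathcal N_tS\be\|^2+\|\mathcal N_tS^*b_tS\be\|^2\big).\label{oneB}
\end{align}
\end{prop}
\begin{pf}
Let $Y=\{Y_n\}$ be $bU_t$ or $\beta(\alpha_t(b)-c)$, with $Y_n$ extended by zero to $\ell^2(\Z^d)$. It suffices to bound $\tau(Y^*Ya^2)$ by the integral of $a^2$ times the right side, for real smooth $a$ supported near a point of $X_t$.

Put $a_\sigma=a\circ\Phi_{-\sigma}$. If the support is small, there are a ball $B$ and $0<\sigma_1<\sigma_2<t$ with the following properties. For $\sigma_1\le\sigma\le\sigma_2$, $a_\sigma$ is supported where $x\in B$ and $v\cdot\nabla\rho<0$, and $\ell>\sigma$ at the points of its support over $\Gamma$. Moreover $\rho>0$ on $\operatorname{supp}a_{\sigma_1}$ and $\rho<0$ on $\operatorname{supp}a_{\sigma_2}$.

\emph{Step 1: decomposition into packets.} Take a real $g\in C_c^\infty(-1,1)$ of norm one, and set
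\[
g_L(h)=L^{-1/2}g(h/L),\qquad G_L(h)=\int_{-\infty}^hg_L^2,\qquad q_\sigma=a_\sigma|v\cdot\nabla\rho|^{1/2}.
\]
Consider $\e^{\ii n\sigma H}G_L(h)\Op(a_\sigma^2)\e^{-\ii n\sigma H}$. For large $n$ it vanishes at $\sigma_2$, and at $\sigma_1$ it equals $\Op(a^2)$ up to $O(n^{d-1})$ in trace norm. By \eqref{egorov}, its derivative in $\sigma$ is the conjugate of $\ii n[H,G_L(h)]\Op(a_\sigma^2)$, up to an error of the same size.

Let $Z_\sigma=g_L(h)\Op(q_\sigma)$. Taylor's formula gives
\[
-\ii[H,G_L(h)]\Op(a_\sigma^2)=Z_\sigma Z_\sigma^*+O(L^{-2})+o(1)
\]
in operator norm, and both operators have rank $O(Ln^{d-1})$. Furthermore, $Z_\sigma$ maps the plane wave $\e^{\ii\theta\cdot y}$ to $n^{(d-1)/2}\varphi_n$, where $\varphi_n=\varphi_n[r]$ and $r=q_\sigma(x,\theta)g_L(h)$. Integrating in $\sigma$ and using Parseval's identity in $\theta$, we obtain
\begin{equation}\label{mixture}
\tau(Y^*Ya^2)\le\int_{\sigma_1}^{\sigma_2}\!\!\int_{\T^d}\limsup_n\|Y_n\e^{\ii n\sigma H}\varphi_n\|^2\,d\theta\,d\sigma+O(1/L).
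\end{equation}

\emph{Step 2: evolution of a packet.} Choose an interval $I$ around $0$ such that $F'<0$ and $\ell>\sigma$ for $\xi\in I$, uniformly on the supports. Replacing $r$ by $1_I(D_h)r$ costs an error that tends to zero as $L\to\infty$. Take $\psi_n=\chi\psi_n\sim\W_-r=\W_+Sr$ and $\varphi_n'\sim Sr$. Two applications of Lemma \ref{escape} give
\[
\e^{\ii n\sigma H}\varphi_n\approx\e^{\ii n\sigma W_n}\psi_n,\qquad
\e^{-\ii n(t-\sigma)W_n}\psi_n\approx\e^{-\ii n(t-\sigma)H}\varphi_n' ,
\]
with limiting errors $0$ and $2\|\mathcal N_tSr\|$.

By \eqref{egorov} and \eqref{rules}, applying $\Op(b)$ to the last vector replaces the profile $Sr$ by $b_tSr$. This bounds the norm in \eqref{mixture} for $Y=bU_t$.

For the other $Y$, apply Lemma \ref{escape} twice more, using $\W_+b_tSr=\W_-S^*b_tSr$. We find that $\alpha_t(b)$ maps the packet to $\e^{\ii n\sigma H}\varphi_n''$ with $\varphi_n''\sim S^*b_tSr$. The error is at most $C(\|\mathcal N_tSr\|+\|\mathcal N_tS^*b_tSr\|)$. Finally, $\Op(\beta)$ commutes with $H$.

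\emph{Step 3: the limit $L\to\infty$.} Each resulting term has the form $\|\mathcal Yr\|^2$, where $\mathcal Y$ commutes with $F(D_h)$. Since $F$ is injective on $I$, it equals
\[
\int_\Gamma q_\sigma(x,\theta)^2\int_I|\hat g_L(\xi)|^2\,\|\mathcal Y(x,\theta+\xi\nu)\be\|^2\,d\xi\,dS ,
\]
where $|\hat g_L|^2$ is an approximate identity. Integrate in $\theta$ and $\sigma$. By continuity of translations in $L^1(\T^d)$, the limit is $\int a^2\|\mathcal Y\be\|^2dz$.
\end{pf}

Let $R_t\subset X\times X$ be the set of pairs joined by a ray of duration $t$ with at most one reflection. For incoming $(x,\theta)$ define
\[
\mathcal Pb(x,\theta)=\sum_\xi|(S\be)_\xi|^2\,b(x,\theta+\xi\nu).
\]
We regard $\mathcal Pb$ also as a function on $X_t$, independent of $\sigma$.

\begin{cor}\label{short}
As $t\to0$, for each smooth $b$,
\[
\|U_t-\Pi(R_t)U_t\|_1=o(t),\qquad\|(Q_tb-\mathcal Pb)1_{X_t}\|_1=o(t).
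\]
\end{cor}
\begin{pf}
Since $\mathcal N_t\to0$ strongly and $b_t\to b(x,\cdot)$ uniformly, the error terms of Proposition \ref{one} have integral $o(t)$ over $X_t$. Both elements in the statement are unchanged by right multiplication by $1_{X_t}$; for the first, this follows from \eqref{free}. As $|X_t|\le Ct$, it is enough to show that their squared $L^2$ norms are $o(t)$.

Disintegrate the measure $\|\Pi(\cdot)U_t\|_2^2$ as $dz\,\pi_z$. Then $\E|bU_t|^2(z)=\int|b|^2d\pi_z$. Using a countable dense set of $b$, we see that for a.e.\ $z$ inequality \eqref{oneA} holds for all continuous $b$, and then for all Borel $b$, bounded by $1$. Take for $b$ the indicator of the complement of the section of $R_t$ at $z$. Then $\|b_tS\be\|\le\|\mathcal N_tS\be\|$, and the first estimate follows.

For the second, the Schwarz inequality for $\E'$ gives $|\beta|^2\,\E|Q_tb-c|^2\le\E|\beta(\alpha_t(b)-c)|^2$. For a.e.\ $x$ the points $\theta+\xi\nu$ are distinct in $\T^d$. In \eqref{oneB}, let $\beta$ shrink to the indicator of $\{\theta\}$ within a countable family of bump functions. Let $c$ tend through rational values to $\mathcal Pb(z)=\langle\be,S^*b_tS\be\rangle+O(t)$. Only the error terms and $O(t^2)$ remain.
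\end{pf}

\subsection{Many reflections}
\begin{prop}\label{many}
For $t>0$, $U_t$ is supported in the set of pairs joined by a ray of duration $t$. On $\A'$ we have $Q_{s+t}=Q_sQ_t$ for $s,t>0$.
\end{prop}
\begin{pf}
The relation $R_t$ is Borel with countable sections, and $R_tR_t^{-1}R_t\subset R_t$. Indeed, in such a composition either all motions are free, or all reflections occur at the same place and time and on the same line of frequencies. So the space $\mathcal V$ of elements of $\M$ supported in $R_t$ satisfies $\mathcal V\mathcal V^*\mathcal V\subset\mathcal V$.

Thus $\mathcal V$ is the off-diagonal corner of the von Neumann subalgebra of $M_2(\M)$ generated by this corner and the two diagonal projections. The conditional expectation onto that subalgebra acts on the corner as $\Pi(R_t)$. Hence $\Pi(R_t)U_t$ is a contraction. Telescoping and Corollary \ref{short} give
\[
\|U_t-(\Pi(R_{t/N})U_{t/N})^N\|_1\le N\,o(1/N)\to0 .
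\]
The sequence is bounded, so it also converges in $L^2$. This proves the first claim.

Write $U_t=\sum u_\gamma$, with bounded terms supported in disjoint graphs of injections. For $b\in\A'$, the support of $u_\gamma^*bu_{\gamma'}$ misses the diagonal if $\gamma\ne\gamma'$. Therefore $Q_tb=\sum u_\gamma^*bu_\gamma$, for every such decomposition. Decompose $U_s=\sum u'_\delta$ in the same way. By Corollary \ref{rays}(ii), the products $u_\gamma u'_\delta$ are again supported in disjoint graphs, after removing a null set of endpoints. Hence
\[
Q_{s+t}b=\sum_{\gamma,\delta}u_\delta'^*u_\gamma^*bu_\gamma u'_\delta=Q_sQ_tb .
\]
\end{pf}

\begin{prop}\label{fixed}
If $c=c^*\in\A'$ and $\alpha_t(c)=c$ for all $t>0$, then $\E c$ is a function of $f$.
\end{prop}
\begin{pf}
Put $c_0=\E c$. For smooth $b$ we have $\tau(c(Q_tb-b))=0$. Outside $X_t$ we have $Q_tb=b\circ\Phi_t$, by \eqref{free}. Divide by $t$ and use Corollary \ref{short}. Compactly supported $b$ give $v\cdot\nabla_xc_0=0$ in $X$. So $c_0$ is constant on almost every chord, and it has boundary values on $\Gamma\times\T^d$. For general $b$, the same limit and integration along chords give
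\[
\int_{\rm in}c_0\,\mathcal Pb\,|v\cdot\nu|\,dS\,d\theta=\int_{\rm out}c_0\,b\,|v\cdot\nu|\,dS\,d\theta .
\]

Consider the finite measure on reflections $(x,\theta,\theta')$ obtained from the incoming flux $|v\cdot\nu|\,dS\,d\theta$ and the probabilities $|(S\be)_\xi|^2$. The case $c=1$ shows that its marginal in $(x,\theta')$ is the outgoing flux. The identity then says that $c_0(x,\theta')$ is the conditional expectation of $c_0(x,\theta)$. The two have the same $L^2$ norm, since $c_0$ is constant on chords. Hence they are equal almost surely. By Proposition \ref{scatter}, $c_0(x,\theta')=c_0(x,\theta)$ for a.e.\ incoming $(x,\theta)$ and all its reflections.

Fix a typical good $E$ and a typical $x$. Then $v\cdot\nu\ne0$ a.e.\ on $\Sigma_E$, and both signs occur. The linear flow on $\T^d$ in the direction $\nu(x)$ is ergodic. So any two sets of positive measure in $\Sigma_E$, one incoming and one outgoing, meet a common orbit. Thus $c_0(x,\cdot)$ is a.e.\ equal on $\Sigma_E$ to a constant $\kappa(x)$.

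Let $Z$ be the vector measure $\kappa\nu\,dS$ on $\Gamma$, and extend $c_0$ by zero outside $\Omega$. For a.e.\ $\theta\in\Sigma_E$,
\[
v\cdot\nabla c_0(\cdot,\theta)=v\cdot Z\quad\text{in }\mathcal D'(\R^d).
\]
Hence $v\cdot\hat Z(\zeta)=0$ whenever $\zeta\perp v$. Since $E$ is good, this holds for an open set of directions $v$. So $\hat Z(\zeta)\parallel\zeta$ on an open set of $\zeta$, and then everywhere, because $\hat Z$ is entire. Comparing Fourier transforms gives $\nabla c_0(\cdot,\theta)=Z$. Therefore $c_0(\cdot,\theta)$ does not depend on $\theta\in\Sigma_E$, and it is constant on the connected set $\Omega$.
\end{pf}

\noindent{\bf Proof of Theorem \ref{main}}\ We use the averaging argument of \cite{Sh,ZZ}. Let $\mathcal D:\M\to\M$ take the diagonal part in the chosen eigenbases. It is an $L^2$ contraction, and $\mathcal D\alpha_t=\mathcal D$.

We may assume that $a$ is real. Let $a_0=a-\langle a\rangle\circ f$, which is orthogonal to all functions of $f$. By the mean ergodic theorem, $t^{-1}\int_0^t\alpha_s(a_0)\,ds$ converges in $L^2$ to some $\bar a\in\M$, with $\|\bar a\|_2^2=\tau(\bar aa_0)$. Put $c=\E'\bar a$. Proposition \ref{many} gives $Q_tc=c$. Since $\alpha_t$ is an isometry and $\E'$ is an orthogonal projection, $\alpha_t(c)=c$. By Proposition \ref{fixed},
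\[
\|\bar a\|_2^2=\tau(ca_0)=\int_X(\E c)\,a_0=0 .
\]
Hence $\mathcal Da_0=\mathcal D\bar a=0$.

For polynomials $g$, and then for continuous $g$, we have $g\circ f=\{g(W_n)\}$ in $\M$. Thus
\[
\|\mathcal Da-\{g(W_n)\}\|_2\le\|(\langle a\rangle-g)\circ f\|_2 .
\]
The function $\langle a\rangle$ is bounded, and it is continuous outside the finite set of critical values of $f$. The limiting eigenvalue distribution has no atoms. So the right side also equals $\|\{(\langle a\rangle-g)(W_n)\}\|_2$. It can be made arbitrarily small, which gives $\mathcal Da=\{\langle a\rangle(W_n)\}$.\hfill$\bullet$

\section{Spectral gaps}\label{s:gaps}
Let $\mu_n=d_n^{-1}\sum_k\delta_{\lambda_k}$, and let $\varrho$ be the density of the distribution of $f$. The monotone rearrangement $\tilde f$ of \cite{ABS} is the inverse of the distribution function, so $\tilde f'=1/\varrho(\tilde f)$ outside a finite set. The next result is an averaged lattice counterpart of the theorems of Duistermaat--Guillemin \cite{DG} and Ivrii \cite{Iv}.

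\begin{thm}\label{local}
Under the assumptions of Theorem \ref{main}, for every $\delta>0$,
\[
\lim_{n\to\infty}\int_\R\Big|\frac n\delta\,\mu_n\big([E,E+\delta/n]\big)-\varrho(E)\Big|\,dE=0 .
\]
\end{thm}
\begin{pf}
For $\phi\in L^1(\R)$ put $\phi_n(E)=n\phi(nE)$. We prove that $\phi_n*\mu_n\to(\int\phi)\varrho$ in $L^1$.

\emph{Short times.} Let $\hat\phi\in C_c^\infty(-\varepsilon,\varepsilon)$. Suppose that the distance from $y$ to $\Z^d\setminus V_n$ exceeds $C_0\varepsilon n$, with $C_0$ large. By power series, the diagonal entries of $\e^{\ii sW_n}$ and $\e^{\ii sH}$ at $y$ differ by an exponentially small amount for $|s|\le\varepsilon n$. The other nodes form a fraction that tends to zero with $\varepsilon$. Hence $\limsup_n\|\phi_n*\mu_n-(\int\phi)\varrho\|_{L^1}\le o_\varepsilon(1)\|\phi\|_{L^1}$.

It remains to treat $\phi$ of mean zero. By density we may assume that $\hat\phi\in C_c^\infty$ vanishes on some $(-\varepsilon,\varepsilon)$.

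\emph{Long times.} Consider a finite family of real smooth symbols $a_{ij}=\eta_j(x)\zeta(\theta)\beta_i(\theta)$. We require that $|v|\ge v_0>0$ on $\operatorname{supp}\zeta$, that the supports of the $\eta_j\in C_c^\infty(\Omega)$ have diameter less than $\varepsilon v_0$, and that $\sum\beta_i^2=1$. Fix $\zeta$ and the $\eta_j$ so that $\|1-\sum a_{ij}^2\|_1$ is as small as desired. Put $A_{ij}=A_n(a_{ij})$ and
\[
m_k=\sum_{i,j,l}|\langle u_l,A_{ij}u_k\rangle|^2\,\delta_{n(\lambda_l-\lambda_k)} .
\]
Summing first over $k$ shows that
\[
d_n\|\phi_n*\mu_n\|_{L^1}\le\|\phi\|_{L^1}\tr\Big|1-\sum A_{ij}A_{ij}^*\Big|+\sum_k\|\phi*m_k\|_{L^1}.
\]
By \eqref{egorov}, $n^{-d}\sum_k\int(1+E^2)\,dm_k$ has a limit that does not depend on the $\beta_i$. So the contribution of $|E|>K$ to the last sum is at most $o_K(1)n^d$ for large $n$, uniformly in the choice of the $\beta_i$.

By Fourier inversion, the limit of $n^{-d}$ times the contribution of $|E|\le K$ is at most
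\[
CK\int|\hat\phi(t)|\,\Big\|\sum a_{ij}U_ta_{ij}\Big\|_1dt .
\]
The limit passes under the integral because the normalized trace norms are uniformly Lipschitz in $t$.

Now let the diameters of the supports of the $\beta_i$ tend to zero. The map $Y\mapsto\sum a_{ij}Ya_{ij}$ is a function of the spectral measure $\Pi$. This function converges boundedly to one carried by the pairs with $\theta=\theta'$, $|v|\ge v_0$ and $|x-x'|<\varepsilon v_0$. By Proposition \ref{many} and Corollary \ref{rays}(i), the part of $U_t$ with $\theta=\theta'$ is supported on free motions. For these, $|x-x'|=|t||v|$. The integrand therefore tends to zero for $|t|\ge\varepsilon$, and dominated convergence completes the proof.
\end{pf}

\begin{cor}\label{gaps}
Under the same assumptions, let $\delta>0$ and $j=\lceil\delta n^{d-1}\rceil$. For every $\varepsilon>0$, all but $o(d_n)$ indices $k$ satisfy
\[
\Big|\,d_n\frac{\lambda_{k+j}-\lambda_k}{j}-\tilde f'(k/d_n)\Big|<\varepsilon .
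\]
\end{cor}
\begin{pf}
Fix $\eta>0$ and a compact set of regular values in the range of $f$. On it $\varrho$ is continuous and positive. By Theorem \ref{local} and averaging over translations, there is a partition of $\R$ into intervals $I$ of length $\eta/n$ with $\sum_I|\mu_n(I)-\int_I\varrho|\to0$. So all but $o(n)$ of the intervals meeting the compact set have mass $(1+o(1))\eta\varrho/n$. The exceptional ones, together with any fixed number of neighbors, contain $o(d_n)$ eigenvalues.

For the remaining $k$, counting intervals gives $n(\lambda_{k+j}-\lambda_k)=\delta/(|\Omega|\varrho(\lambda_k))+O(\eta)$. Also $\lambda_k-\tilde f(k/d_n)\to0$ there, by the distribution theorem. Let $\eta\to0$ and exhaust the regular values.
\end{pf}

\section{Application to PDE approximation}\label{s:appl}
Take $f=2\cos\theta_1+2\cos\theta_2$. Then $4I-W_n$ is the five-point Dirichlet Laplacian, multiplied by $n^{-2}$. On the disk, it is the constant coefficient case of the Finite Difference example of \cite{ABS}.

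Let $\Omega$ be any curved planar domain and let $B\subset\Omega$ be Jordan measurable. Approximate the indicator of $B$ by smooth symbols in Theorem \ref{main}. For every $\varepsilon>0$, all but $o(d_n)$ eigenvectors satisfy
\[
\Big|\sum_{y/n\in B}|u_k(y)|^2-\frac{|B|}{|\Omega|}\Big|<\varepsilon .
\]
For smooth strictly convex domains this contrasts with the continuous billiard, whose caustics prevent ergodicity \cite{La}. On the disk, the first eigenvectors approximate Bessel modes, but the caustics of those modes leave no trace on a typical eigenvector.

Two restrictions in the results cannot simply be removed. On the square, the products of sines have $\langle u,A_n(\cos\theta_1)u\rangle=\cos(l\pi/n)$, with $l$ the first mode number. This is not asymptotically a function of the eigenvalue, so some curvature assumption is needed in Theorem \ref{main}.

On the disk of \cite{ABS}, the two-dimensional representation of the symmetry group of the grid accounts for asymptotically half of the eigenvalues, and these come in equal pairs. So about a quarter of the gaps, at least, vanish. The relation $d_n(\lambda_{k+1}-\lambda_k)\approx\tilde f'$, considered in \cite{ABS} for nonzero gaps, therefore cannot hold for most $k$ without some averaging.

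\section{Conclusions, open problems, and future work}\label{s:end}
For Toeplitz grid graphs with constant weights and spanning directions, in any curved domain, the symbol determines the distribution of almost all eigenvectors and the averaged spectral gaps. Theorem \ref{chains} removes the need for any dynamical assumption on the boundary.

The proofs give no rate of convergence, and they say nothing about exceptional eigenvectors or individual gaps. They do not cover flat faces, where branches may recombine, or variable weights $p(x)$, which bend the rays. For the diamond graphs of \cite{ABS}, the commutator used in the Appendix has higher rank, and it remains to decide when the boundary couples all the bands.

\appendix
\section{Appendix}
\noindent{\bf Proof of Proposition \ref{scatter}}\ Fix $\theta$ with $F$ nonconstant, which holds for a.e.\ $\theta$. Let $\vartheta(\xi)=(\xi+\ii)/(\xi-\ii)$. The multiplier $\vartheta(D_h)$ restricts to an isometry $V$ of $L^2(0,\infty)$, whose range has codimension one. The Brown--Halmos identity $V^*TV=T$ \cite{BH} shows that $[T,V]=(1-VV^*)TV$ has rank at most one.

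Let $A$ be either $\W_+$ or $(1-\W_+\W_+^*)\W_-$. Then $TA=AF(D_h)$. For incoming $\varphi$ and arbitrary $\varphi'$ put
\[
m(s)=\langle\e^{-\ii sT}A\varphi',\,V\e^{-\ii sT}\W_-\varphi\rangle .
\]
The rank one property gives fixed $a,b\in L^2(\R)$ with
\[
m'(s)=\langle\e^{-\ii sF(D_h)}\varphi',a\rangle\langle b,\e^{-\ii sF(D_h)}\varphi\rangle .
\]
By Plancherel's theorem in $s$, the form $m(+\infty)-m(-\infty)$ has rank at most one at a.e.\ energy. The definition of $\W_-$ gives $m(-\infty)=\langle\varphi',A^*\W_-\vartheta\varphi\rangle$.

For $A=\W_+$ we have $m(+\infty)=\langle\varphi',\vartheta S\varphi\rangle$. Hence
\begin{equation}\label{rankone}
\operatorname{rank}\,(\vartheta S(E)-S(E)\vartheta)\le1\quad\text{for a.e. }E .
\end{equation}

For the second choice of $A$, the vector $\psi=A\varphi'$ is absolutely continuous for $T$ and orthogonal to the range of $\W_+$. Let $\beta\in C_c^\infty(\R)$. The operator $F(D_h)\beta(D_h)P-\beta(D_h)T$ contains the factor $\beta(D_h)1_I(h)$ with $I$ bounded, so it is of trace class \cite[Theorem XI.21]{RS}. By Pearson's theorem \cite[Theorem XI.7]{RS}, the vectors $\e^{\ii sF(D_h)}\beta(D_h)\e^{-\ii sT}\psi$ therefore converge in norm as $s\to+\infty$. Their weak limit is $\beta(D_h)\W_+^*\psi=0$.

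By uniform approximation the same holds for $\beta=\bar\vartheta-1$. Hence $m(+\infty)=\langle\varphi',(1-S^*S)\varphi\rangle$. So $(1-S^*S)(1-\vartheta)$ has rank at most one at a.e.\ energy. Since $1-\vartheta$ has dense range, the positive contraction $1-S(E)^*S(E)$ has rank at most one, and hence trace at most one.

Put $q(\theta)=1-\|S(\nu,\theta)\be\|^2$ for incoming $\theta$, and $q=0$ otherwise. Changing variables from $\xi$ to $E$ gives
\[
\int_\R(q\,|v\cdot\nu|)(\theta+\xi\nu)\,d\xi=\int\tr\big(1-S(E)^*S(E)\big)\,dE\le\max f-\min f .
\]
Restrict to $0\le\xi\le K$ and integrate over $\theta$. Then $K\int q\,|v\cdot\nu|\,d\theta$ is bounded for all $K$, so $q=0$ a.e. Thus, for a.e.\ $\theta$, $S(E)$ is an isometry for a.e.\ $E$. Replacing $f$ by $-f$ gives the same for its adjoint.

The matrix in \eqref{rankone} has entries $(\vartheta(\xi')-\vartheta(\xi))S_{\xi'\xi}$. The first factor never vanishes, because $\vartheta$ is injective and incoming roots differ from outgoing ones. By unitarity, this matrix has no zero row or column. Having rank one, it has no zero entry. Fubini's theorem transfers these conclusions to $S(\nu,\theta)$ for a.e.\ $\theta$.\hfill$\bullet$

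\end{document}
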